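# Sharp logarithmic agent regret over switching connected graphs under local strong convexity

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine the minimax agent regret in unconstrained distributed online convex optimization when curvature is present only near the competing choice. The $N$ agents have convex $H$-Lipschitz costs and communicate over switching graphs whose nonzero Laplacian eigenvalues lie in an interval with endpoint ratio $\chi$. The only curvature hypothesis is that the average cost is $p$-strongly convex on a ball of radius $r$, however small, around the unknown competing choice $u$. The proportional-integral dynamics of Mateos-Núñez and Cortés can then incur linear regret. We design a deterministic subgradient dynamics with agent regret $\mathcal O(\log T+\|u\|^2/r^2)$ and show that both terms are necessary. As the network grows, the optimal coefficient of $\log T$ is $(1+o(1))(H-pr)^2N\log N/\big(4p\log\frac{\chi+1}{\chi-1}\big)$, and the dynamics approaches it arbitrarily closely. On fixed graphs the same holds with $\sqrt\chi$ in place of $\chi$.**

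## I. Introduction

Logarithmic regret is usually derived from bounded subgradients and strong convexity. On an unbounded domain these two properties cannot both hold everywhere. An unconstrained theory must therefore say where curvature is needed. In a network it should also say whose costs must be curved, and how much the slow spread of information adds to the regret. This paper addresses the three questions together.

*Literature review:* For one player, logarithmic regret under strong convexity is due to [1]. Exact constants are known when the costs are strongly convex on the whole domain [2], [3]. Weaker curvature conditions have been exploited under statistical assumptions on the data [4], [5]. For networks, [6] obtains logarithmic agent regret on a compact set.

Our starting point is Theorem IV.1 of Mateos-Núñez and Cortés [7], extended to jointly connected digraphs in [8]. It gives agent regret $\mathcal O(\|u\|^2+1+\log T)$ without constraints and over switching graphs. It requires every local cost to have minimizers in a common bounded set, and to be strongly convex on a set large enough to contain all trajectories. Its coefficient of $\log T$ grows like $N^{3/2}$.

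The best network dependence we know of is that of Wan et al. [9]. For a fixed graph and local costs that are strongly convex on a whole compact domain, they prove an upper bound $\mathcal O(N\sqrt\chi\log N\log T)$, with $\chi$ the inverse spectral gap. Their lower bound is smaller by a factor $\log N$. Recent extensions treat compressed messages [10] and exp-concave costs [11], again with curvature on the whole domain.

Our design uses several known ideas. Adding a comparator-adaptive learner to a running average of decisions comes from [12], [13]. We also use blocking with repeated averaging [9], Chebyshev acceleration [14], interleaved copies for delayed feedback [15], and a variant of the majority vote of [16]. Lower bounds from blocks of repeated costs appear in [15], [9]. Switching the graph to slow down information appears in [17], and our graphs are suggested by the separation inequality of [18].

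*Statement of contributions:* We improve both the hypotheses and the conclusion of [7, Theorem IV.1].

- Theorem IV.1 gives logarithmic regret when the costs, averaged over the agents and over a time window, are strongly convex on one small ball around the competing choice. Nothing is assumed about minimizers, and the decisions may be arbitrarily far from that ball. To our knowledge this is new even for one player.
- Theorem IV.2 gives the exact asymptotic coefficient of $\log T$ for large networks, both switching and fixed. It also shows that the quadratic dependence on $\|u\|/r$ is optimal. Its proof shows that the factor $\log N$ in [9] cannot be removed.

*Organization:* Section II fixes notation and Section III states the problem. Section IV presents the dynamics and the main results. Sections V and VI prove the upper and lower bounds, and Section VII concludes. The Appendix treats a robust mean and constructs the hard graphs.

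## II. Preliminaries

*Linear algebra:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\bar{\mathcal B}(c,r)$ for a closed ball, and $\mathrm M=\frac1N\mathbb 1\mathbb 1^\top$. The disagreement of a family $\boldsymbol v=(v^1,\dots,v^N)$ is $\operatorname{dis}(\boldsymbol v)=\max_i\|v^i-\frac1N\sum_lv^l\|$. The letter $C$ denotes absolute constants that may change from line to line.

*Convex functions:* A function $F$ is $p$-strongly convex on a convex set if $F-\frac p2\|\cdot\|^2$ is convex there. A vector $g$ is a $\delta$-subgradient of $F$ at $x$ if $F(y)\ge F(x)+\langle g,y-x\rangle-\delta$ for all $y$. The Fenchel conjugate of $F$ is $F^*$. The Huber function $\operatorname{hub}_r(a)$ equals $a^2/2$ for $0\le a\le r$ and $ra-r^2/2$ for $a\ge r$.

If $\Pi$ is the projection onto a closed convex set, both $\Pi$ and $\mathrm I-\Pi$ are nonexpansive. The second fact shows that the projections $\Pi,\Pi'$ onto two balls of equal radius and centers $c,c'$ satisfy

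$$\|\Pi x-\Pi'x\|\le\|c-c'\|.\tag{1}$$

*Graph theory:* Fix $0<\underline\Lambda<\overline\Lambda$ and let $\chi=\overline\Lambda/\underline\Lambda$. A sequence of weighted undirected graphs $\mathcal G_t$ with Laplacians $\mathsf L_t$ is *admissible* if each graph is connected and its nonzero Laplacian eigenvalues lie in $[\underline\Lambda,\overline\Lambda]$. This is the network hypothesis of [7]. We treat switching and fixed graphs together by setting

$$\beta=\frac{\chi-1}{\chi+1}\ \ \text{(switching)},\qquad \beta=\frac{\sqrt\chi-1}{\sqrt\chi+1}\ \ \text{(fixed)},\qquad \tau_N=\frac{\log N}{2\log(1/\beta)}.$$

Given $\theta\in(0,1)$, an *averaging phase* consists of

$$\tau=\Big\lceil\tau_N+\frac{\log(2/\theta)}{\log(1/\beta)}\Big\rceil\tag{2}$$

consecutive rounds of neighbor exchanges that multiply the agents' vectors by a matrix $P$. For switching graphs, $P$ is the product of the matrices $\mathrm I-2\mathsf L_t/(\overline\Lambda+\underline\Lambda)$. For a fixed graph,

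$$P=\mathsf T_\tau\Big(\tfrac{(\overline\Lambda+\underline\Lambda)\mathrm I-2\mathsf L}{\overline\Lambda-\underline\Lambda}\Big)\Big/\mathsf T_\tau\Big(\tfrac{\chi+1}{\chi-1}\Big),$$

where $\mathsf T_\tau$ is the Chebyshev polynomial. In both cases $P\mathrm M=\mathrm MP=\mathrm M$ and $\|P-\mathrm M\|\le2\beta^\tau\le\theta/\sqrt N$. The rows of $P-\mathrm M$ thus have $1$-norm at most $\theta$, so

$$\operatorname{dis}(P\boldsymbol v)\le\theta\max_i\|v^i-a\|\qquad\text{for every }a\in\mathbb R^d.\tag{3}$$

For two phases, $\|P'P-\mathrm M\|<1/N$, so every entry of $P'P$ is positive. Hence a message relayed throughout two phases reaches every agent.

## III. Problem statement

In round $t$, agent $i$ chooses $x_t^i\in\mathbb R^d$ and is then given a convex $H$-Lipschitz cost $f_t^i:\mathbb R^d\to\mathbb R$. It then exchanges messages with its neighbors in $\mathcal G_t$. The costs and the admissible graphs may be chosen adaptively. The regret of agent $j$ with respect to $u$ is

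$$\mathcal R_T^j(u)=\sum_{t=1}^T\sum_{i=1}^N\big(f_t^i(x_t^j)-f_t^i(u)\big).$$

**Definition III.1. (Regular point):** Fix $p,r>0$ and an integer $B\ge1$. A point $u$ is *regular* if, for every integer $k\ge1$ with $kB\le T$, the function

$$\frac1{NB}\sum_{t=(k-1)B+1}^{kB}\ \sum_{i=1}^Nf_t^i$$

is $p$-strongly convex on $\bar{\mathcal B}(u,r)$.

An $H$-Lipschitz function can have this property only if $h:=pr/H\le1$, which we assume throughout.

The regret is largest at a best decision in hindsight $x_T^*$, so regularity of that single point gives a bound for every $u$. In the setting of [7], $x_T^*$ is regular with $B=1$ whenever the large set of strong convexity contains $\bar{\mathcal B}(x_T^*,r)$. Definition III.1 also allows local costs that have no minimizer and are nowhere strongly convex. The next result shows that it calls for a different algorithm.

**Proposition III.2. (Linear regret of the dynamics of [7]):** Let $d=H=p=B=1$ and $r\le1/4$. For every large $T$ divisible by $4$, there are costs with minimizers in $\{0,3\}$ such that $x_T^*=0$ is regular and the dynamics of [7, Theorem IV.1], started at zero, has $\mathcal R_T^j(0)\ge NT/4$.

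*Proof.* Give every agent the cost $\operatorname{hub}_r(|x|)+(1-r)|x-y_t|$, with $y_t=3$ for $t\le T/4$ and $y_t=0$ afterwards. The agents remain in agreement, so the dynamics reduces to subgradient descent $x_{t+1}=x_t-g_t/t$.

While $y_t=3$, the subgradient is at most $-1/2$ to the left of $3$ and at least $1/2$ to its right. Hence $x_{T/4+1}\to3$ as $T\to\infty$. The remaining steps have total length at most $\log4<3/2$, so $x_t\ge3/2$ for $t>T/4$. The regret is therefore at least $N(1-r)\big(\frac{3T}4\cdot\frac32-\frac T4\cdot3\big)\ge NT/4$. □

## IV. Recentered dynamics for online distributed optimization

Replacing each cost $f$ by $x\mapsto\frac p{H^2}f(\frac Hpx)$ reduces the problem to

$$H=p=1,\qquad r=h\le1.\tag{4}$$

This divides the regret by $H^2/p$ and preserves $\|u\|/r$. We use these units except in the two main theorems. For a small $\epsilon>0$, set

$$\theta=\epsilon^2,\quad q=1-2\epsilon,\quad \ell_0=2\lceil(\theta r)^{-2}\rceil,\quad \ell_k=2^k\ell_0,\quad D_k=\theta^2r^2\sqrt{\ell_k}.$$

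*Schedule:* Choose an integer $m\ge1$ and divide time into blocks of $b=B\lceil\tau/(mB)\rceil$ rounds. The blocks are assigned cyclically to $m+1$ independent copies of the dynamics below. The cycle has length

$$\Delta=(m+1)b\le(1+\tfrac1m)\tau+(m+1)B.$$

The $s$th block of a copy is its *stage* $s$. Throughout that block agent $i$ plays one point, which we now denote by $x_s^i$, and computes the average $g_s^i$ of its subgradients there. Before its next stage, the copy runs one averaging phase, with matrix $P_s$.

*Dynamics of one copy:* The stages are grouped into epochs $k=0,1,\dots$, and epoch $k$ has $\ell_k$ stages. It has a center $c_k$ shared by all agents. Let $\Pi_k$ be the projection onto $K_k=\bar{\mathcal B}(c_k,r/2)$. With $\omega(a)=a-\log(1+a)$, define

$$\Psi_k(y)=\frac1\theta\Big(\frac{\|y\|^2}{2r^2}+\omega\big(\sqrt{\ell_k}\,\|y\|\big)\Big),\qquad Y_k=\nabla\Psi_k^*=(\nabla\Psi_k)^{-1}.$$

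Evaluating $Y_k$ amounts to solving a scalar quadratic equation. Start from $w_1^i=z_1^i=c_0=0$ and $n_1=\ell_0$. At stage $s$ of epoch $k$,

$$\begin{aligned}
x_s^i&=w_s^i-Y_k(z_s^i),\\
\tilde w_{s+1}^i&=\sum_{l=1}^N(P_s)_{il}\Big(w_s^l+\frac1{n_s}\big(\Pi_kx_s^l-w_s^l-g_s^l/q\big)\Big),\\
z_{s+1}^i&=\sum_{l=1}^N(P_s)_{il}\,(z_s^l+g_s^l).
\end{aligned}\tag{5}$$

Within an epoch, $w_{s+1}^i=\tilde w_{s+1}^i$ and $n_{s+1}=n_s+1$. If stage $s+1$ opens epoch $k+1$, then $w_{s+1}^i=\Pi_{k+1}\tilde w_{s+1}^i$. In that case the counter is *reset* to $n_{s+1}=\ell_0$ if $\|c_{k+1}-c_k\|>\theta r$, and is $n_s+1$ otherwise.

*Choice of centers:* During the first half of epoch $k$, each agent computes a *robust mean* $\hat c$ of its own decisions. It starts with a count $\nu=0$ and processes each decision $x$ by

$$(\hat c,\nu)\leftarrow\begin{cases}\big(\frac{\nu\hat c+x}{\nu+1},\ \nu+1\big)&\text{if }\nu=0\text{ or }\|x-\hat c\|\le r,\\[2pt](\hat c,\ \nu-1)&\text{otherwise.}\end{cases}\tag{6}$$

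Its candidate is the projection of the final $\hat c$ onto $\bar{\mathcal B}(0,D_{k+1})$. In the remaining averaging phases of the epoch, each agent relays the lexicographically largest candidate it has seen. There are at least two such phases, so all agents end with the same candidate. This is $c_{k+1}$.

The state $w$ performs subgradient descent with a decaying rate and is attracted to the small ball $K_k$. The state $z$ integrates the subgradients and acts through the soft dead zone $Y_k$. Its role is to move the decisions when $K_k$ is in the wrong place. The centers then follow the decisions.

**Theorem IV.1. (Logarithmic agent regret at regular points):** There are absolute constants $\epsilon_0,C>0$ with the following property. Let $\epsilon\in(0,\epsilon_0]$ and $m\ge1$, let the costs be convex and $H$-Lipschitz, and let the graphs be admissible. Then for every horizon $T$, agent $j$ and regular point $u$, the dynamics satisfies

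$$\mathcal R_T^j(u)\le\frac{N\Delta H^2}{p}\left[\frac{(1-h)^2+C\epsilon}{2}\log\Big(1+\frac{h^2T}{\Delta}\Big)+\frac C{\epsilon^{10}}\Big(1+\frac{\|u\|^2}{r^2}\Big)\right].\tag{7}$$

In each round an agent evaluates one subgradient, at its own decision, and broadcasts at most $3m$ vectors of $\mathbb R^d$. The agents know $H,p,r,B,N,\underline\Lambda,\overline\Lambda$. They need neither $T$ nor a bound on $\|u\|$.

To state the converse, take $B=1$ and $U\ge2r$. Let $\mathcal R_T^*$ be the infimum over algorithms of the supremum of $\mathbb E\,\mathcal R_T^j(u)$ over admissible graphs, costs, agents $j$ and regular points with $\|u\|\le U$. The algorithms may be randomized, observe entire local costs, send arbitrary messages, and know $T$, $U$ and the graphs in advance.

**Theorem IV.2. (Minimax agent regret):** The following hold for switching and for fixed graphs, in every dimension.

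(i) If $h<1$, then

$$\lim_{N\to\infty}\liminf_{T\to\infty}\frac{\mathcal R_T^*}{N\log N\log T}=\lim_{N\to\infty}\limsup_{T\to\infty}\frac{\mathcal R_T^*}{N\log N\log T}=\frac{(H-pr)^2}{4p\log(1/\beta)}.$$

(ii) If $h\le1/4$, $N\ge N_0(\chi)$ and $T\ge\tau_NU^2/(hr)^2$, then up to absolute constant factors

$$\mathcal R_T^*\asymp\frac{N\tau_NH^2}{p}\left[\log\Big(1+\frac{h^2T}{\tau_N}\Big)+\frac{U^2}{r^2}\right].$$

The order in (ii) is attained with $m=1$, that is, with three vectors per message.

## V. Regret analysis

We analyze one copy over $S$ stages in the units (4), taking $\epsilon_0$ small enough wherever needed. At stage $s$ we have $g_s^i\in\partial\phi_s^i(x_s^i)$, where $\phi_s^i$ is the block average of the costs of agent $i$. We use only two facts: each $\phi_s^i$ is convex and $1$-Lipschitz, and $F_s=\frac1N\sum_i\phi_s^i$ is $1$-strongly convex on $\bar{\mathcal B}(u,r)$.

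Let $w_s,\tilde w_s,z_s,g_s$ denote means over the agents. For $s$ in epoch $k$, define

$$x_s=w_s-Y_k(z_s),\qquad e_s=\max_i\|x_s^i-x_s\|,\qquad\rho_s=\min\{\|x_s-u\|,r\}.$$

We also write

$$Q=\sum_{s\le S}\rho_s^2,\qquad\Gamma=1+\frac{\|u\|^2}{r^2},\qquad\alpha_k=r^2\ell_k.$$

Note that $\theta^{-2}\le\alpha_0\le4\theta^{-2}$ and that $\ell_0\le n_s<\ell_{k+1}$ in epoch $k$. Epoch $k$ is *far* if $u\notin K_k$. The proof has three steps.

- Section V-A bounds the effects of local curvature, of the dead zone and of disagreement.
- Section V-B derives a Lyapunov inequality with a surplus proportional to $Q$.
- Section V-C shows that this surplus pays for the far epochs and the resets.

### A. Bounds on curvature, gain and disagreement

**Lemma V.1. (Local curvature and approximate subgradients):** Let $F$ be convex, $1$-Lipschitz, and $1$-strongly convex on $\bar{\mathcal B}(u,r)$. Let $g$ be a $\delta$-subgradient at $x$ and let $\rho=\min\{\|x-u\|,r\}$. Then

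$$F(x)-F(u)\le\langle g,x-u\rangle-\tfrac{1-\epsilon}2\rho^2+\tfrac\delta\epsilon,\qquad\|g\|\le1-r+\rho+\sqrt{2\delta}.$$

*Proof.* For a unit vector $v$, the function $a\mapsto F(u+av)-\operatorname{hub}_r(a)$ is convex on $[0,r]$ and on $[r,\infty)$. Its slope cannot drop at $r$, so it is convex on $[0,\infty)$. With $x'=x+\epsilon(u-x)$, this gives

$$F(x')\le(1-\epsilon)F(x)+\epsilon F(u)-G(\|x-u\|),$$

where $G(a)=(1-\epsilon)\operatorname{hub}_r(a)-\operatorname{hub}_r((1-\epsilon)a)$. The function $G$ is nondecreasing and equals $\epsilon(1-\epsilon)a^2/2$ on $[0,r]$. Combining this with $F(x')\ge F(x)-\epsilon\langle g,x-u\rangle-\delta$ proves the first claim.

For the second, assume $g\neq0$ and let $\varphi(a)=F(x+ag/\|g\|)$. This function is $1$-Lipschitz, and is $1$-strongly convex on $[0,r-\rho]$. Hence $\varphi'(a)\le1-r+\rho+a$ for almost every $a\ge0$. Thus

$$a\|g\|-\delta\le\varphi(a)-\varphi(0)\le a(1-r+\rho)+a^2/2.$$

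Divide by $a$ and optimize over $a>0$. □

**Lemma V.2. (Gain of the dead zone):** Let $\mu_k(z)=\min\{r,\ \ell_k^{-1/2}+\|Y_k(z)\|\}$.

(i) If $\|z'-z\|\le1$, then $\|\nabla^2\Psi_k^*(z')\|\le2\theta\mu_k(z)^2$.

(ii) We have $\Psi_{k+1}^*\le\Psi_k^*$. If $\|v\|\le2D_{k+1}$, then $\Psi_{k+1}^*(z)+\langle z,v\rangle\le\Psi_k^*(z)+9\theta\alpha_k$.

*Proof.* The function $\Psi_k$ is twice continuously differentiable. The Hessian of $\omega(\sqrt{\ell_k}\|y\|)$ has radial eigenvalue $\ell_k/(1+\sqrt{\ell_k}\|y\|)^2$ and tangential eigenvalues $\ell_k/(1+\sqrt{\ell_k}\|y\|)$. It follows that $\|\nabla^2\Psi_k^*(z)\|\le\theta\mu_k(z)^2$. The slope of $\mu_k$ is then at most $\theta\mu_k^2$, so $1/\mu_k$ is $\theta$-Lipschitz. Since $\mu_k\le1$, we get $\mu_k(z')\le\mu_k(z)/(1-\theta)$, which gives (i).

The first part of (ii) follows from $\Psi_{k+1}\ge\Psi_k$. For the second, the definition of the conjugate shows that it suffices to prove $\Psi_k(y+v)-\Psi_{k+1}(y)\le9\theta\alpha_k$ for all $y$. Put $a=\sqrt{\ell_k}\|y\|$. Since $\|v\|\le3\theta^2r^2\sqrt{\ell_k}$ and $\omega$ is $1$-Lipschitz,

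$$\theta\big(\Psi_k(y+v)-\Psi_k(y)\big)\le3\theta^2(a+2\alpha_k).$$

On the other hand, $\theta(\Psi_{k+1}(y)-\Psi_k(y))=\omega(\sqrt2a)-\omega(a)$. This is nonnegative, and it is at least $a/5$ for $a\ge1$. It is therefore at least $3\theta^2(a-1)$. Subtract and use $\alpha_k\ge1$. □

From now on, $\mu_s$ stands for $\mu_k(z_s)$ when $s$ lies in epoch $k$.

**Lemma V.3. (Bound on disagreement):** For every stage $s$,

$$\operatorname{dis}(\tilde{\boldsymbol w}_{s+1})\le\frac{4\theta}{n_s},\qquad e_s\le\frac{16\theta}{n_s}+4\theta^2\mu_s^2\le5\theta^2r.$$

*Proof.* By (3), $\operatorname{dis}(\boldsymbol z_{s+1})\le\theta(\operatorname{dis}(\boldsymbol z_s)+1)$, so $\operatorname{dis}(\boldsymbol z_s)\le2\theta$. Lemma V.2(i) then gives $e_s\le\operatorname{dis}(\boldsymbol w_s)+4\theta^2\mu_s^2$.

We show by induction that $\operatorname{dis}(\boldsymbol w_s)\le16\theta/n_s$. Under this hypothesis, each vector averaged in the second line of (5) lies within $(16\theta+e_s+1/q)/n_s\le4/n_s$ of $(1-\frac1{n_s})w_s+\frac1{n_s}\Pi_kx_s$. By (3), $\operatorname{dis}(\tilde{\boldsymbol w}_{s+1})\le4\theta/n_s$. A projection at most doubles the disagreement, and $n_{s+1}\le2n_s$, so the induction closes. The last inequality uses $n_s\ge(\theta r)^{-2}$ and $\mu_s\le r\le1$. □

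### B. A Lyapunov inequality

Let $v_k=\Pi_ku$. For $s$ in epoch $k$, define

$$\begin{aligned}
V_s&=\tfrac q2(n_s-1)\|w_s-v_k\|^2+\Psi_k^*(z_s)+\langle z_s,u-v_k\rangle,\\
\tilde V_{s+1}&=\tfrac q2n_s\|\tilde w_{s+1}-v_k\|^2+\Psi_k^*(z_{s+1})+\langle z_{s+1},u-v_k\rangle.
\end{aligned}$$

Within an epoch, $V_{s+1}=\tilde V_{s+1}$.

**Proposition V.4. (Regret of one stage):** For every agent $j$ and every stage $s$ of epoch $k$,

$$F_s(x_s^j)-F_s(u)\le V_s-\tilde V_{s+1}+\frac{(1-r)^2+C\epsilon}{2n_s}-\frac\epsilon4\rho_s^2+\frac{C\theta}{\ell_k}+C\theta r^2\,\mathbf 1[k\text{ far}].$$

*Proof.* We drop the index $s$. Each $\phi^i$ is $1$-Lipschitz, so $g$ is a $2e$-subgradient of $F$ at $x$. Also $F(x^j)\le F(x)+e$. Lemma V.1 yields

$$F(x^j)-F(u)\le\langle g,x-u\rangle-\tfrac{1-\epsilon}2\rho^2+\tfrac{3e}\epsilon,\qquad\|g\|\le1-r+\rho+2\sqrt e.\tag{8}$$

We split $x-u$ into $-Y_k(z)-(u-v_k)$ and $w-v_k$.

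For the first part, $z_{s+1}=z+g$ with $\|g\|\le1$. Taylor's formula and Lemma V.2(i) give

$$\langle g,-Y_k(z)-(u-v_k)\rangle\le\Psi_k^*(z)-\Psi_k^*(z_{s+1})+\langle z-z_{s+1},u-v_k\rangle+\theta\mu^2.\tag{9}$$

For the second part, let $\xi=\frac1N\sum_i\Pi_kx^i$ and $\lambda=\|\xi-w\|$. Then $\tilde w_{s+1}=w+(\xi-w-g/q)/n$. Expanding the square gives the identity

$$\begin{aligned}\langle g,w-v_k\rangle={}&\tfrac q2(n-1)\|w-v_k\|^2-\tfrac q2n\|\tilde w_{s+1}-v_k\|^2\\&+\tfrac q2\|\xi-v_k\|^2-\tfrac q2\lambda^2+\frac{\|q(\xi-w)-g\|^2}{2qn}.\end{aligned}\tag{10}$$

The ball $K_k$ has diameter $r$ and $\Pi_k$ is nonexpansive. Hence $\|\xi-v_k\|\le\min\{\rho+e,r\}$, which implies $\|\xi-v_k\|^2\le\rho^2+2e$. By (8) and Young's inequality,

$$\|q(\xi-w)-g\|^2\le(1+\epsilon)(1-r)^2+\tfrac C\epsilon(\rho^2+e+\lambda^2).$$

Now add (8), (9) and (10). Use $1/(\epsilon n)\le\theta$ and, from Lemma V.3, $e/\epsilon\le16\epsilon/n+\theta\mu^2$. The result is

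$$\begin{aligned}F(x^j)-F(u)\le{}&V_s-\tilde V_{s+1}+\frac{(1-r)^2+C\epsilon}{2n}+C\theta\mu^2\\&-\big(\tfrac\epsilon2-C\theta\big)\rho^2-\big(\tfrac q2-C\theta\big)\lambda^2.\end{aligned}\tag{11}$$

If $k$ is far, the claim follows from $\mu\le r$.

Otherwise $v_k=u$. From $-Y_k(z)=(x-u)+(u-\xi)+(\xi-w)$ we obtain $\mu\le\ell_k^{-1/2}+2\rho+e+\lambda$. Lemma V.3 gives $e\le1/n+\mu/2$, so

$$\mu^2\le C\big(1/\ell_k+\rho^2+\lambda^2+1/n\big).$$

Substituting in (11) and recalling that $\theta=\epsilon^2$ completes the proof. □

**Lemma V.5. (Change of epoch):** If stage $s+1$ opens epoch $k+1$, then

$$V_{s+1}-\tilde V_{s+1}\le C\theta+C\theta\alpha_k\,\mathbf 1[k\text{ or }k+1\text{ far}]+2\theta^{-2}\,\mathbf 1[\text{reset}].$$

*Proof.* If neither epoch is far, then $v_k=v_{k+1}$. In any case $\|v_k-v_{k+1}\|\le2D_{k+1}$ by (1). Lemma V.2(ii) therefore bounds the change of the terms containing $z_{s+1}$.

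It remains to treat the quadratic term. After a reset it is at most $\ell_0r^2/2\le2\theta^{-2}$, because $w_{s+1},v_{k+1}\in K_{k+1}$. Without a reset, we claim that for each $i$

$$\|\Pi_{k+1}\tilde w_{s+1}^i-v_{k+1}\|^2\le\|\tilde w_{s+1}^i-v_k\|^2+4\theta r^2\,\mathbf 1[k\text{ far}].$$

If $k$ is not far, this is the nonexpansiveness of $\Pi_{k+1}$. If it is far, (1) shows that $\|\Pi_{k+1}\tilde w^i_{s+1}-\Pi_{k+1}u\|$ and $\|\Pi_k\tilde w^i_{s+1}-\Pi_ku\|$ differ by at most $2\theta r$. Both are at most $r$, and the latter is at most $\|\tilde w^i_{s+1}-v_k\|$. This proves the claim.

Averaging over $i$ gives

$$\|w_{s+1}-v_{k+1}\|^2\le\|\tilde w_{s+1}-v_k\|^2+\operatorname{dis}(\tilde{\boldsymbol w}_{s+1})^2+4\theta r^2\,\mathbf 1[k\text{ far}].$$

Multiply by $qn_s/2$, and use Lemma V.3 and $n_s<2\ell_k$. □

### C. Bound on agent regret

A center can be far from $u$ only if the epoch is early or the surplus $Q$ is large.

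**Lemma V.6. (Misplaced centers):** Let epoch $k$ begin no later than stage $S$, and let $\gamma\in[\theta/2,1/2]$. If $\|c_k-u\|>\gamma r$, then $\alpha_k\le C(\gamma^{-2}Q+\theta^{-4}\Gamma)$.

*Proof.* If $k=0$, then $\alpha_0\le4\theta^{-2}$. If $\|u\|>D_k$, then $\alpha_k=D_k^2/(\theta^4r^2)\le\theta^{-4}\Gamma$.

In the remaining case, $c_k$ is the projection of some agent's robust mean $\hat c$ onto a ball containing $u$. Hence $\|\hat c-u\|>\gamma r$. That mean was computed over a set $I$ of $\ell_k/4$ earlier stages. By Lemmas A.1 and V.3,

$$\gamma r\le\frac6{|I|}\sum_{s\in I}(\rho_s+e_s)\le\frac6{|I|}\sum_{s\in I}\rho_s+\frac{\gamma r}2.$$

The Cauchy–Schwarz inequality gives $Q\ge|I|(\gamma r/12)^2=\gamma^2\alpha_k/576$. □

**Proposition V.7. (Regret of one copy):** For every agent $j$,

$$\sum_{s=1}^S\big(F_s(x_s^j)-F_s(u)\big)\le\frac{(1-r)^2+C\epsilon}2\log(1+r^2S)+C\epsilon^{-10}\Gamma.$$

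*Proof.* Let $J=\log(1+r^2S)$. At most $1+\log_2(1+S/\ell_0)\le1+2J$ epochs begin by stage $S$, and we consider only these. Let $k^*$ be the last one that opens with a reset, with $k^*=0$ if there is none.

We first bound the endpoints of the Lyapunov function. Initially $V_1\le\alpha_0/8\le\theta^{-2}$. If stage $S$ lies in epoch $k$, Fenchel's inequality gives $-\tilde V_{S+1}\le\Psi_k(u-v_k)$. This vanishes unless $k$ is far. Since $a:=\|u-v_k\|\le\|u\|+D_k$,

$$\Psi_k(u-v_k)\le\frac{a^2}{2\theta r^2}+\frac{a\sqrt{\ell_k}}\theta\le\theta\alpha_k+\frac{a^2}{\theta^3r^2}\le3\theta\alpha_k+2\theta^{-3}\Gamma.$$

Next consider $\sum_s1/n_s$. Epoch $k$ contributes at most $1+\log(1+2^k)\le k+2$. The epochs from $k^*$ onward contribute at most $1+J$ together. Hence $\sum_s1/n_s\le(k^*+1)^2+1+J$.

Summing Proposition V.4 and Lemma V.5 now bounds the regret by

$$\frac{(1-r)^2+C\epsilon}2J-\frac\epsilon4Q+C\theta\sum_{k\text{ far}}\alpha_k+C\theta^{-2}(k^*+1)^2+C\theta^{-3}\Gamma.\tag{12}$$

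The numbers $\alpha_k$ double with $k$. Applying Lemma V.6 to the last far epoch with $\gamma=1/2$ gives

$$\sum_{k\text{ far}}\alpha_k\le C(Q+\theta^{-4}\Gamma).$$

If $k^*\ge1$, one of $c_{k^*-1},c_{k^*}$ is farther than $\theta r/2$ from $u$. Lemma V.6 with $\gamma=\theta/2$, together with $\alpha_0\ge\theta^{-2}$, gives $2^{k^*}\le C(Q+\theta^{-2}\Gamma)$. This also holds for $k^*=0$. Since $(k^*+1)^2\le C2^{k^*/2}$, Young's inequality gives

$$C\theta^{-2}(k^*+1)^2\le\theta Q+C\theta^{-5}\Gamma.$$

After these substitutions, the coefficient of $Q$ in (12) is at most $-\epsilon/4+C\epsilon^2\le0$. □

With $N=1$ and $P_s=1$, Proposition V.7 is the one-player form of the result.

*Proof of Theorem IV.1.* Since $B$ divides $b$, each complete block yields a function $F_s$ that is $1$-strongly convex on $\bar{\mathcal B}(u,r)$. That block contributes $Nb(F_s(x_s^j)-F_s(u))$ to the regret.

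An incomplete final block contributes at most $Nb\|x_s^j-u\|$. In the analysis, assign to that stage the costs

$$\phi_s^i=\operatorname{hub}_r(\|\cdot-u\|)+(1-r)\|\cdot-u\|.$$

This changes no decision made up to time $T$. These costs meet the hypotheses of this section and satisfy $\|x-u\|\le\phi_s^i(x)-\phi_s^i(u)+1/2$.

Each of the $m+1$ copies has at most $T/\Delta+1$ stages. Summing Proposition V.7 over the copies and undoing (4) gives (7). □

## VI. Lower bounds

Divide time into periods of $\tau_*$ rounds. We call a graph sequence *$(\tau_*,\eta)$-shielded* if there are a set $\mathcal S$ of at most $\eta N$ agents and an agent $j\in\mathcal S$ with the following property. No chain of messages sent within a period leads from outside $\mathcal S$ to $j$ before the last decision of that period. The next result is proved in the Appendix.

**Proposition VI.1. (Admissible graphs with long delays):** Let $\eta\in(0,1/2]$ and $\tau_*=\lfloor(1-\eta)\tau_N\rfloor$. For all $N\ge N_0(\chi,\eta)$, an admissible $(\tau_*,\eta)$-shielded sequence exists, both in the switching case and in the fixed case.

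We also use the van Trees inequality [19] in the following form. Let $0<\zeta<1$, and let $\vartheta$ have density $\zeta^{-1}\cos^2(\pi\vartheta/(2\zeta))$ on $[-\zeta,\zeta]$. Any estimator $\hat\vartheta$ based on $n$ conditionally independent signs of mean $\vartheta$ satisfies

$$\mathbb E(\hat\vartheta-\vartheta)^2\ge\Big(\frac n{1-\zeta^2}+\frac{\pi^2}{\zeta^2}\Big)^{-1}.\tag{13}$$

**Proposition VI.2. (Regret of a shielded agent):** Work in the units (4), and suppose an admissible $(\tau_*,\eta)$-shielded sequence exists with $\eta\le1/2$.

(i) If $(1+\eta)r<1$, then

$$\mathcal R_T^*\ge N\tau_*\frac{(1-\eta)^3(1-(1+\eta)r)^2}2\log\Big(1+\frac{\eta^2r^2\lfloor T/\tau_*\rfloor}{\pi^2}\Big).$$

(ii) If $r\le1/4$ and $T\ge\tau_*U^2/r^4$, then $\mathcal R_T^*\ge N\tau_*U^2/(140r^2)$.

*Proof.* Fix a unit vector $v$. In both constructions, a random sign $\sigma_k$ enters the costs of period $k$ only outside $\mathcal S$. The decisions of $j$ in that period thus depend only on $\sigma_1,\dots,\sigma_{k-1}$ and on the internal randomness of the algorithm.

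(i) Let $\zeta=\eta r$ and $\kappa=1-r-\zeta$. Draw $\vartheta$ and the signs as in (13). Every agent has the cost $\operatorname{hub}_{r+\zeta}(\|x\|)$, and those outside $\mathcal S$ add $\kappa|\langle v,x\rangle-\zeta\sigma_k|$. These costs are $1$-Lipschitz. With $\kappa'=\kappa(1-|\mathcal S|/N)$, the point $u=\kappa'\vartheta v$ has norm at most $\zeta$ and is regular.

Let $y$ be the value of $\langle v,x\rangle$ clipped to $[-\zeta,\zeta]$. The average cost at $x$ is at least $y^2/2+\kappa'(\zeta-\sigma_ky)$, with equality at $x=u$. Taking $x=x_t^j$ and using (13), the expected regret of a round in period $k$ is at least

$$\frac N2\,\mathbb E(y-\kappa'\vartheta)^2\ge\frac{N\kappa'^2(1-\zeta^2)}{2(k-1+\pi^2/\zeta^2)}.$$

Sum over the rounds, and use $\kappa'\ge(1-\eta)\kappa$ and $1-\zeta^2\ge1-\eta$.

(ii) Let $I$ be the segment with endpoints $\pm(U-r)v$, and let $\varphi(x)=\operatorname{hub}_{2r}(\operatorname{dist}(x,I))$. This function is convex, nonnegative and $\frac12$-Lipschitz. On $\bar{\mathcal B}(\pm Uv,r)$ it equals $\frac12\|x\mp(U-r)v\|^2$.

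Let $n=\lfloor U^2/(49r^4)\rfloor$, which is at least $1$ because $U\ge2r\ge8r^2$. Draw independent uniform signs. In the first $n$ periods every agent has the cost $\varphi$, and those outside $\mathcal S$ add $\frac12\sigma_k\langle v,x\rangle$. Let $u=-Uv$ if $\sum_{k\le n}\sigma_k\ge0$, and $u=Uv$ otherwise. All later costs equal $\operatorname{hub}_r(\|x-u\|)$. Then $u$ is regular, and the later rounds contribute nonnegative regret.

In the first $n$ periods the expected network cost of the decisions of $j$ is nonnegative. Hölder's inequality applied to the second and fourth moments gives $\mathbb E|\sum_{k\le n}\sigma_k|\ge\sqrt{n/3}$. Therefore

$$\frac{\mathbb E\,\mathcal R_T^j(u)}{N\tau_*}\ge\frac{U\sqrt n}7-\frac{nr^2}2\ge\frac{U\sqrt n}{14}\ge\frac{U^2}{140r^2}.\qquad\square$$

*Proof of Theorem IV.2.* For the upper bound in (i), apply Theorem IV.1 with $m=\lceil1/\epsilon\rceil$. By (2), $\limsup_N\Delta/\tau_N\le1+\epsilon$. Let $T\to\infty$, then $N\to\infty$, then $\epsilon\to0$. For the lower bound, combine Propositions VI.1 and VI.2(i) and take the same limits with $\eta$ in place of $\epsilon$. Both give the value $(H-pr)^2/(2p)$ for $\mathcal R_T^*/(N\tau_N\log T)$.

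For the upper bound in (ii), take $\epsilon=\epsilon_0$ and $m=1$, so that $\tau_N\le\Delta\le4\tau_N$ for large $N$. For the lower bound, take $\eta=1/2$, so that $\tau_N/4\le\tau_*\le\tau_N/2$ for large $N$, and average the two bounds of Proposition VI.2. □

**Remark VI.3. (The factor $\log N$ under classical hypotheses):** In Proposition VI.2(i), every local cost is strongly convex on $\bar{\mathcal B}(0,(1+\eta)r)$, which contains all minimizers. The bound therefore persists when this ball is imposed as a constraint, as in [9]. The gossip matrix $\mathrm I-\mathsf L/\overline\Lambda$ has spectral gap at least $1/\chi$. Hence the order $N\sqrt\chi\log N\log T$ of the upper bound in [9] is optimal for large $N$.

## VII. Conclusions

Strong convexity of the average cost on one small ball suffices for logarithmic agent regret without constraints. The price of locating that ball is an additive term of order $\|u\|^2/r^2$, and the optimal coefficient of $\log T$ is explicit. That coefficient is exact in the limit of large networks and in the worst case over admissible graphs. We have not optimized the factor $\epsilon^{-10}$ or the dependence on $B$. Adapting to unknown $p$ and $r$ with the same coefficient is left open.

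## Appendix

The first lemma replaces Jensen's inequality for the truncated distance, which is not convex.

**Lemma A.1. (Accuracy of the robust mean):** If (6) is applied to $x_1,\dots,x_n$, then for every $u$ the output satisfies

$$\min\{\|\hat c-u\|,r\}\le\frac6n\sum_{s=1}^n\min\{\|x_s-u\|,r\}.$$

*Proof.* We may assume $u=0$ and $r=1$. Let $\varphi(c)=\min\{\|c\|,2\}$ and $Z=\nu(1-2\varphi(\hat c))$. Call a point accepted in the first case of (6) and rejected in the second. We claim that processing $x$ raises $Z$ by at least $1-6\min\{\|x\|,1\}$.

Suppose $\|x\|\le1$. If $x$ is accepted, then $\nu=0$ or $\|\hat c\|\le2$, so $\nu\varphi(\hat c)$ grows by at most $\|x\|$. If $x$ is rejected, then $\varphi(\hat c)\ge1-\|x\|$ and $Z$ changes by $2\varphi(\hat c)-1$. Either way $Z$ rises by at least $1-2\|x\|$.

Suppose $\|x\|>1$. A rejection lowers $Z$ by at most $1$. An acceptance moves $\hat c$ to a point $\hat c'$ with $\nu\|\hat c'-\hat c\|\le1$. It changes $Z$ by

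$$1-2\varphi(\hat c')-2\nu\big(\varphi(\hat c')-\varphi(\hat c)\big)\ge-5.$$

This proves the claim.

Let $a$ be the mean of the numbers $\min\{\|x_s\|,1\}$. At the end, $\nu(1-2\varphi(\hat c))\ge n(1-6a)$. If $a\ge1/6$, the lemma is trivial. Otherwise the right side is positive, and $\nu\le n$ gives $\varphi(\hat c)\le3a$. □

**Lemma A.2. (Separating graphs):** Let $\beta=\frac{\chi-1}{\chi+1}$. Partition the agents into nonempty sets $\mathcal X,\mathcal Y,\mathcal Z$ with $|\mathcal X|\le\beta^2|\mathcal X\cup\mathcal Y|$. Then some admissible graph has no edge between $\mathcal X$ and $\mathcal Z$.

*Proof.* For a set $\mathcal A$, let $\mathrm M_{\mathcal A}=\mathbb 1_{\mathcal A}\mathbb 1_{\mathcal A}^\top/|\mathcal A|$ and $\mathrm I_{\mathcal A}=\operatorname{diag}(\mathbb 1_{\mathcal A})$. Define

$$W=\mathrm M_{\mathcal X\cup\mathcal Y}+\mathrm M_{\mathcal Y\cup\mathcal Z}-\mathrm M_{\mathcal Y}-\beta(\mathrm I_{\mathcal Y}-\mathrm M_{\mathcal Y}).$$

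Put $a_1=|\mathcal Y|/|\mathcal X\cup\mathcal Y|\ge1-\beta^2$ and $a_2=|\mathcal Y|/|\mathcal Y\cup\mathcal Z|$. The matrix $W$ is symmetric, fixes $\mathbb 1$, and vanishes on $\mathcal X\times\mathcal Z$. Its off-diagonal entries on $\mathcal Y\times\mathcal Y$ equal $(a_1+a_2-1+\beta)/|\mathcal Y|>0$, and its other off-diagonal entries are nonnegative.

On vectors that sum to zero on each part, the eigenvalues of $W$ belong to $\{0,-\beta\}$. On the three-dimensional space of vectors that are constant on each part, $W$ has trace $1$. Its eigenvalues there are thus $1$ and $\pm\lambda$ for some $\lambda$. Since $\operatorname{tr}(\mathrm M_{\mathcal A}\mathrm M_{\mathcal A'})=|\mathcal A\cap\mathcal A'|^2/(|\mathcal A||\mathcal A'|)$, the trace of $W^2$ on this space is

$$1+2\lambda^2=3+2a_1a_2-2a_1-2a_2.$$

So $\lambda^2=(1-a_1)(1-a_2)\le\beta^2$. Therefore $\frac12(\overline\Lambda+\underline\Lambda)(\mathrm I-W)$ is a Laplacian whose eigenvalues on $\mathbb 1^\perp$ lie in $[\underline\Lambda,\overline\Lambda]$. □

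*Proof of Proposition VI.1.* *Switching graphs.* Choose sets $\mathcal S_1\supset\dots\supset\mathcal S_{\tau_*}=\{j\}$ with $|\mathcal S_k|=\lceil|\mathcal S_{k+1}|/\beta^2\rceil$. For large $N$,

$$|\mathcal S_1|\le\frac{\beta^{-2\tau_*}}{1-\beta^2}\le\frac{N^{1-\eta}}{1-\beta^2}\le\eta N.$$

In round $k<\tau_*$ of each period, use Lemma A.2 with $\mathcal X=\mathcal S_{k+1}$ and $\mathcal Y=\mathcal S_k\setminus\mathcal S_{k+1}$. In the last round use any admissible graph. In round $k$, the agents of $\mathcal S_{k+1}$ hear only from $\mathcal S_k$. By induction, the sequence is shielded with $\mathcal S=\mathcal S_1$.

*Fixed graphs.* Let $\gamma=\beta^{-2/(1-\eta/2)}$. Then $\sqrt\gamma>1/\beta$, which means

$$\frac{(\sqrt\gamma+1)^2}{(\sqrt\gamma-1)^2}<\chi.\tag{14}$$

Fix a large $a_0$, depending only on $\chi$ and $\eta$. Let $D$ be the largest integer such that $a:=N/(1+\gamma+\dots+\gamma^D)\ge a_0$. Then $D=\log N/\log\gamma-\mathcal O(1)$ as $N\to\infty$. Partition the agents into layers $\mathcal V_0,\dots,\mathcal V_D$ with

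$$|\mathcal V_0\cup\dots\cup\mathcal V_k|=\lfloor a(1+\gamma+\dots+\gamma^k)\rfloor.$$

The ratios $\gamma_k=|\mathcal V_{k+1}|/|\mathcal V_k|$ equal $\gamma+\mathcal O(1/a_0)$, uniformly in $k$ and $N$. Give weight $1/|\mathcal V_k|$ to every pair in $\mathcal V_k\times\mathcal V_{k+1}$, weight $1/|\mathcal V_0|$ to pairs inside $\mathcal V_0$, and weight $\gamma/|\mathcal V_D|$ to pairs inside $\mathcal V_D$.

A zero-sum vector supported on $\mathcal V_k$ is a Laplacian eigenvector. Its eigenvalue is $1+\gamma_k$ if $k<D$ and $1+\gamma$ if $k=D$.

On vectors that are constant on each layer, the Laplacian form in orthonormal coordinates is

$$\sum_{k<D}(\sqrt{\gamma_k}\,y_k-y_{k+1})^2=\|Ay\|^2,$$

where $A$ is a $D\times(D+1)$ bidiagonal matrix. The nonzero eigenvalues of this form are those of $AA^\top$. That matrix is tridiagonal, with diagonal entries $1+\gamma_k$ and off-diagonal entries $-\sqrt{\gamma_{k+1}}$.

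By Gershgorin's theorem, all nonzero Laplacian eigenvalues lie within $\mathcal O(1/a_0)$ of $[(\sqrt\gamma-1)^2,(\sqrt\gamma+1)^2]$. By (14), for large $a_0$ a rescaling of the weights makes the graph admissible.

Finally, fix $k_0$ with $\gamma^{-k_0}\le\eta$. Take $\mathcal S=\mathcal V_0\cup\dots\cup\mathcal V_{D-k_0}$ and $j\in\mathcal V_0$. Then $|\mathcal S|\le\eta N$. The distance from $j$ to the complement of $\mathcal S$ is $D-k_0+1=(1-\eta/2)\tau_N-\mathcal O(1)$, which is at least $\tau_*$ for large $N$. □
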